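# A Short Proof of the Consistency of Pairwise Ranking in a Rank-Differentiable Probability Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Lan, Guo, Cheng and Liu that pairwise ranking methods are consistent with the weighted pairwise disagreement loss (WPDL) in a rank-differentiable probability space (RDPS). We give a short, self-contained proof from one inequality, obtained by exchanging two scores. The inequality bounds the excess surrogate risk from below by a function with a corner, and a differentiable function cannot touch that corner from above. This rules out inverted and tied scores together, whether or not a minimizer exists, with no gradient computation and no convexity. We also show that the printed theorem needs a proviso: it can fail when the reference ratings of the RDPS contain ties. We prove it under exactly the condition that the original argument uses tacitly. Without that condition, we prove that every preference of the reference ratings is still recovered.

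## 1 Introduction

In learning to rank, a model assigns scores to a list of objects and is penalized for the pairs that it orders incorrectly. The resulting *true loss*, WPDL, is discontinuous. Methods such as RankBoost [6] and RankNet [1] therefore minimize a pairwise *surrogate loss*. Such a method is statistically consistent if nearly optimal surrogate risk forces nearly optimal true risk.

Consistency fails in general [2, 4, 5, 7]. Lan et al. [8] obtained a positive result by restricting the distribution of the ratings. Their main result (Theorem 5 of [8]) asserts consistency in an RDPS whenever the surrogate is built from a non-negative, non-increasing, differentiable function $\phi$ with $\phi'(0)<0$.

Their proof, the only one we know of, follows Zhang's analysis of multi-category classification [11]. It excludes inverted scores at a minimizer by an exchange argument, excludes tied scores by comparing two stationarity equations, and then passes to minimizers with infinite scores. It concludes through three further theorems whose proofs are omitted.

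Our observation is that the exchange argument already excludes tied scores. Suppose object $i$ should precede object $j$, but its score is lower by at least $t\ge0$. The exchange shows that the excess surrogate risk is at least a positive multiple of $\phi(-t)-\phi(t)$. This bound grows linearly at $t=0$, whereas a differentiable function grows sublinearly from a minimum. The stationarity equations are therefore unnecessary. The remaining steps take a few lines, and we prove all of them.

The statement itself needs one correction. An RDPS comes with reference ratings $\mathbf r^*$, and the proof in [8] treats every ranking that respects $\mathbf r^*$ as optimal. This is valid if $\mathbf r^*$ has no ties, and more generally exactly when its tied pairs are *neutral*, meaning that their scores do not affect their cost. We prove consistency in all these cases. The proviso cannot be dropped, since every $\mathbf r^*$ with a tie admits a counterexample to the printed statement.

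Section 2 sets up the problem, and Section 3 contains the whole proof. Section 4 compares it with earlier arguments and gives the counterexamples. Section 5 concludes.

## 2 Preliminaries of Statistical Consistency

Let $\mathbf x\in\mathcal X$ be a list of $m$ objects, let $\mathbf r\in\{0,\dots,K-1\}^m$ be their ratings, where $K\ge2$, and let $P$ be the distribution of $(\mathbf x,\mathbf r)$. A ranking function $f$ assigns a score vector $s=f(\mathbf x)\in\mathbb R^m$ to each list. As in [5], $\mathcal F$ is the class of all measurable ranking functions.¹

As in [8], the weight function $D$ is symmetric, is positive on distinct ratings, and satisfies $\max\{D(u,v),D(v,y)\}\le D(u,y)$ for $u<v<y$. Put $w(u,v)=D(u,v)$ if $u>v$, and $w(u,v)=0$ otherwise. Then **$w$ is non-decreasing in its first argument and non-increasing in its second**. WPDL and the weighted pairwise surrogate loss are

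$$
l_0(s,\mathbf r)=\sum_{k\ne l}w(r_k,r_l)\,1_{\{s_k\le s_l\}},\qquad
l_\Phi(s,\mathbf r)=\sum_{k\ne l}w(r_k,r_l)\,\phi(s_k-s_l), \tag{1}
$$

where $\phi:\mathbb R\to[0,\infty)$. The *tie-broken* version of WPDL [4] replaces $s_k\le s_l$ by $s_k<s_l$ when $k>l$. Both versions appear in [8], and our proof covers both. The risks are $R_0(f)=E\,l_0(f(\mathbf x),\mathbf r)$ and $R_\Phi(f)=E\,l_\Phi(f(\mathbf x),\mathbf r)$.

**Definition 1.** *The surrogate loss is statistically consistent with WPDL under $P$ if $R_\Phi(f_n)\to\inf_{\mathcal F}R_\Phi$ implies $R_0(f_n)\to\inf_{\mathcal F}R_0$ for every sequence $(f_n)$ in $\mathcal F$.*

This is the sequential form of Definition 1 of [8].

For a fixed $\mathbf x$, let $a_{kl}=E[w(r_k,r_l)\mid\mathbf x]\ge0$. The conditional surrogate risk and its infimum are

$$
L(s)=\sum_{k\ne l}a_{kl}\,\phi(s_k-s_l),\qquad L^*=\inf_{s\in\mathbb R^m}L(s). \tag{2}
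$$

We add a subscript $\mathbf x$ when the list varies.

The conditional true risk is a sum of *costs* of unordered pairs. The pair $\{i,j\}$ costs $a_{ji}$ if $s_i>s_j$, and $a_{ij}$ if $s_i<s_j$. If $s_i=s_j$, it costs $a_{ij}+a_{ji}$, or one of these two numbers in the tie-broken version.

**Definition 2.** *A pair is neutral at $\mathbf x$ if its cost does not depend on $s$.*

Thus neutrality means $a_{ij}=a_{ji}=0$ for (1), and $a_{ij}=a_{ji}$ for the tie-broken version.

## 3 Main Results

We first turn rank-differentiability into an inequality for $L$, and then derive consistency from it.

### 3.1 Rank-Differentiability and the Exchange Inequality

Given a pair $(i,j)$, write $\bar v$ for the vector $v$ with coordinates $i$ and $j$ exchanged. The following definition restates Definitions 5 and 6 of [8].

**Definition 3.** *A pair $(i,j)$ is rank-differentiable at $\mathbf x$ if $P(\mathbf r|\mathbf x)\ge P(\bar{\mathbf r}|\mathbf x)$ for all $\mathbf r$ with $r_i>r_j$, and at least one of these inequalities is strict. The probability space is an RDPS if each $\mathbf x$ has reference ratings $\mathbf r^*=\mathbf r^*(\mathbf x)$ such that the rank-differentiable pairs are exactly those with $r_i^*>r_j^*$.*

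We say that $s$ *respects* $\mathbf r^*$ if $s_i>s_j$ whenever $r_i^*>r_j^*$.

**Lemma 1.** *Let $(i,j)$ be rank-differentiable at $\mathbf x$, and let $\phi$ be non-increasing. Then $\delta:=a_{ij}-a_{ji}>0$, and*

$$
L(s)-L^*\ \ge\ \delta\,[\phi(-t)-\phi(t)]\qquad\text{whenever } s_j-s_i\ge t\ge0. \tag{3}
$$

*Proof.* For any function $h$, pairing $\mathbf r$ with $\bar{\mathbf r}$ gives

$$
E[h(\mathbf r)-h(\bar{\mathbf r})\mid\mathbf x]=\sum_{\mathbf r:\,r_i>r_j}[P(\mathbf r|\mathbf x)-P(\bar{\mathbf r}|\mathbf x)]\,[h(\mathbf r)-h(\bar{\mathbf r})].
$$

The choice $h=w(r_i,r_j)$ gives $\delta>0$. For $k\ne i,j$, the choices $h=w(r_i,r_k)$ and $h=w(r_k,r_j)$ give $a_{ik}\ge a_{jk}$ and $a_{kj}\ge a_{ki}$, by the monotonicity of $w$. Now

$$
\begin{aligned}
L(s)-L(\bar s)={}&\delta\,[\phi(s_i-s_j)-\phi(s_j-s_i)]\\
&+\sum_{k\ne i,j}(a_{ik}-a_{jk})\,[\phi(s_i-s_k)-\phi(s_j-s_k)]\\
&+\sum_{k\ne i,j}(a_{kj}-a_{ki})\,[\phi(s_k-s_j)-\phi(s_k-s_i)].
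\end{aligned}
$$

Since $\phi$ is non-increasing, the first bracket is at least $\phi(-t)-\phi(t)$ and the others are non-negative. Finally, $L(\bar s)\ge L^*$. $\square$

### 3.2 Conditions of Statistical Consistency

The next lemma is the corner argument.

**Lemma 2.** *Let $\phi$ be non-negative, non-increasing and differentiable, with $\phi'(0)<0$. Let $(i,j)$ be rank-differentiable at $\mathbf x$. If $L(s^n)\to L^*$, then $s_i^n>s_j^n$ for all large $n$.*

*Proof.* Otherwise, pass to a subsequence on which $s_i^n\le s_j^n$ and each difference $s_k^n-s_l^n$ has a limit $z_{kl}\in[-\infty,\infty]$. With $e_j$ the $j$-th unit vector, put

$$
g(t)=\lim_n L(s^n+te_j),\qquad t\in\mathbb R.
$$

Consider a term of (2) with $a_{kl}>0$. If $z_{kl}$ is finite, the term tends to $a_{kl}\phi(z_{kl}+ct)$ for a fixed $c\in\{0,\pm1\}$. If $z_{kl}$ is infinite, the monotonicity of $\phi$ gives a limit independent of $t$. This limit is finite, because at $t=0$ the term lies between $0$ and $L(s^n)$. Hence $g$ is well defined and differentiable.

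Since $g(t)\ge L^*=g(0)$ for all $t$, we have $g'(0)=0$. But (3), applied to $s^n+te_j$, gives

$$
g(t)-g(0)\ge\delta\,[\phi(-t)-\phi(t)]\qquad(t>0).
$$

Dividing by $t$ and letting $t\downarrow0$ yields $g'(0)\ge-2\delta\phi'(0)>0$, a contradiction. $\square$

**Theorem 1.** *Let $\phi$ be non-negative, non-increasing and differentiable, with $\phi'(0)<0$, and let the probability space be an RDPS.*

*(a) If $R_\Phi(f_n)\to\inf_{\mathcal F}R_\Phi$, then $p_n:=P\big(f_n(\mathbf x)\text{ does not respect }\mathbf r^*(\mathbf x)\big)\to0$.*

*(b) Suppose that, for almost every $\mathbf x$, the pairs tied in $\mathbf r^*(\mathbf x)$, if any, are neutral. Then the weighted pairwise surrogate loss is statistically consistent with WPDL.*

*Proof.* (a) By continuity, $L_{\mathbf x}^*=\inf_{q\in\mathbb Q^m}L_{\mathbf x}(q)$, which is a bounded measurable function of $\mathbf x$. Enumerate $\mathbb Q^m$ and fix $\varepsilon>0$. Choosing for each $\mathbf x$ the first $q$ with $L_{\mathbf x}(q)<L^*_{\mathbf x}+\varepsilon$ defines a member of $\mathcal F$. Therefore

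$$
\inf_{\mathcal F}R_\Phi=E\,L^*_{\mathbf x}. \tag{4}
$$

So the non-negative functions $L_{\mathbf x}(f_n(\mathbf x))-L^*_{\mathbf x}$ tend to $0$ in mean, and every subsequence has a further subsequence on which they tend to $0$ almost surely. Along it, Lemma 2 shows that for almost every $\mathbf x$, the vector $f_n(\mathbf x)$ eventually respects $\mathbf r^*(\mathbf x)$. Bounded convergence gives $p_n\to0$ along this further subsequence. Since the first subsequence was arbitrary, $p_n\to0$.

(b) A vector that respects $\mathbf r^*$ minimizes the cost of every pair. Indeed, if $r_i^*>r_j^*$, it pays $a_{ji}$, which is less than $a_{ij}$ by Lemma 1, and all other pairs are neutral. Such a vector thus minimizes the conditional true risk. Since $0\le l_0\le\binom m2\max w$, for any sequence as in (a) we obtain

$$
0\le R_0(f_n)-\inf_{\mathcal F}R_0\le p_n\binom m2\max w\ \longrightarrow\ 0.\qquad\square
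$$

The hypotheses on $\phi$ are those of Theorem 5 of [8]. They hold for the exponential, logistic and squared hinge losses. The convexity included in the definition of the surrogate in [8] is not needed.

## 4 Discussions

The proof is now complete. This section explains what it owes to earlier work, what it removes, and why part (b) mentions ties.

### 4.1 Relationships with Previous Work

Exchanging two scores and extracting limits of score differences are both used in [8], and go back to Zhang's treatment of the pairwise comparison method [11]. The inequalities among the $a_{kl}$ in Lemma 1 are closely related to the dominance condition under which Noothigattu, Peters and Procaccia [9] prove Pareto efficiency of maximum likelihood estimates. Minimizing the true risk pair by pair is standard; see, for example, [3]. The passage from conditional to expected risks is a routine special case of Steinwart's theory [10], proved here directly.

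What we add is the use of (3) in Lemma 2. In [8], only the sign of the gain from an exchange is used. That gain vanishes at tied scores, so they need a second argument. Keeping the size of the gain removes the second argument. The table compares the two proofs.

| Step | Proof in [8] | Present proof |
|---|---|---|
| Inverted scores | Five sums, split by the position of $r_k$ relative to $r_i$ and $r_j$ | Monotonicity of $w$, with no cases |
| Tied scores | Two stationarity equations, expanded and compared term by term | No separate step |
| Unattained infimum | A theorem about real-valued minimizers, applied to possibly infinite scores | One real function $g$ of one variable |
| Optimal rankings | Theorems 2 and 3, proofs omitted | The inequality $\delta>0$ |
| Expected risks | Rank-consistency and Theorem 1, proof omitted | Bounded convergence |

Working with $w$ also covers the terms with $r_k=r_i$ or $r_k=r_j$, which the expansions in [8] leave out.

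### 4.2 Explanation of the Condition on Ties

Lemma 2 is equivalent to Eq. (8) of [8]. To deduce consistency from that equation, [8] invokes its Theorem 3, which says that optimal rankings respect $\mathbf r^*$. The deduction needs the converse: every ranking that respects $\mathbf r^*$ is optimal.

This converse is equivalent to the neutrality of all tied pairs. Sufficiency was shown in the proof of Theorem 1(b). For necessity, let $r_i^*=r_j^*$, and choose $s$ respecting $\mathbf r^*$ with $s_i=s_j$ as its only tie. Moving $s_i$ slightly up or down gives vectors that still respect $\mathbf r^*$, and affects only the cost of $\{i,j\}$. If all three vectors are optimal, the pair is neutral.

No other argument can remove the condition, as the next result shows. In both propositions, $\mathcal X$ consists of a single list.

**Proposition 1.** *Let $\mathbf r^*$ be any ratings with a tie. There is an RDPS with reference ratings $\mathbf r^*$ in which, for every $D$ and every convex $\phi\ge0$, the surrogate loss is inconsistent with the WPDL in (1).*

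*Proof.* Let $P(\mathbf r)$ be proportional to $2^{\sum_k r_kr_k^*}$. For each pair $(i,j)$,

$$
P(\mathbf r)/P(\bar{\mathbf r})=2^{(r_i-r_j)(r_i^*-r_j^*)},
$$

so this is an RDPS with reference ratings $\mathbf r^*$.

Take $i\ne j$ with $r_i^*=r_j^*$. By symmetry and full support, $a_{ij}=a_{ji}>0$ and $L(\bar s)=L(s)$. Convexity gives $L((s+\bar s)/2)\le L(s)$, so $L$ has a minimizing sequence with $s_i^n=s_j^n$. Breaking all ties of $s^n$ by a small perturbation raises the cost of no pair, and lowers that of $\{i,j\}$ by $a_{ij}$. The excess true risk of $s^n$ is therefore at least $a_{ij}$ for every $n$. $\square$

For the loss (1), the printed theorem is thus valid for a given $\mathbf r^*$ if and only if $\mathbf r^*$ has no ties. Passing to the tie-broken loss does not repair it. The next example shows that the inconsistency found by Gao and Zhou [7] for binary labels can occur inside an RDPS.

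**Proposition 2.** *There is an RDPS with three objects in which the exponential surrogate is inconsistent with both versions of WPDL.*

*Proof.* Let $K=2$, $D(1,0)=1$, $\phi(z)=e^{-z}$, and

$$
P(1,0,0)=\tfrac{8}{35},\qquad P(0,1,1)=\tfrac{9}{35},\qquad P(0,0,1)=\tfrac{18}{35}.
$$

In units of $1/35$, the comparisons in Definition 3 are as follows:

- for $(3,1)$, they are $18>8$ and $9>0$;
- for $(3,2)$, they are $18>0$ and $0=0$;
- for $(1,2)$, they are $8>0$ and $0<9$.

Exactly $(3,1)$ and $(3,2)$ are rank-differentiable, so this is an RDPS with $\mathbf r^*=(0,0,1)$. In the same units,

$$
(a_{12},a_{21},a_{13},a_{31},a_{23},a_{32})=(8,9,8,27,0,18).
$$

At $s=(\log4,\log3,\log9)$, the corresponding terms of $L$ are $(6,12,18,12,0,6)$. The three partial derivatives are $-6+12-18+12$, $\;6-12+6$ and $18-12-6$, all zero. By convexity, $s$ minimizes $L$. It has no ties and ranks the objects in the order $3,1,2$, with true risk $17/35$. The order $3,2,1$ has true risk $16/35$. $\square$

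## 5 Conclusions

The consistency of pairwise ranking methods in an RDPS follows from one exchange inequality and the vanishing of a derivative at a minimum. Under the original hypotheses, surrogate minimization recovers every strict preference of the reference ratings. This gives consistency with WPDL whenever the tied pairs, if there are any, are neutral. With unrestricted ties, consistency can fail.

## Footnotes

¹ In [8] the scores are written $f(x_i)$, and the reduction to conditional risks presumes that different lists can be scored independently, as when an object is a query–document pair. Our proof uses this only through (4), so it applies to any subclass of $\mathcal F$ satisfying (4). Some such assumption is necessary. Take three equally likely lists $(A,B)$, $(B,C)$, $(C,A)$, each always rated $(1,0)$, and allow only one score per object. For convex $\phi$, constant scores minimize the surrogate risk by Jensen's inequality, yet their true risk is three times the optimum.

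## References

[1] C. Burges, T. Shaked, E. Renshaw, A. Lazier, M. Deeds, N. Hamilton, and G. Hullender. Learning to rank using gradient descent. In *ICML 2005*, pages 89–96, 2005.

[2] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS 2012*, pages 197–205, 2012.

[3] K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML 2012*, 2012. arXiv:1206.6401.

[4] J. C. Duchi, L. W. Mackey, and M. I. Jordan. On the consistency of ranking algorithms. In *ICML 2010*, pages 327–334, 2010.

[5] J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 41(5):2292–2323, 2013.

[6] Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

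[7] W. Gao and Z.-H. Zhou. On the consistency of multi-label learning. In *COLT 2011*, 2011.

[8] Y. Lan, J. Guo, X. Cheng, and T.-Y. Liu. Statistical consistency of ranking methods in a rank-differentiable probability space. In *NIPS 2012*, pages 1232–1240, 2012.

[9] R. Noothigattu, D. Peters, and A. D. Procaccia. Axioms for learning from pairwise comparisons. In *NeurIPS 2020*, 2020.

[10] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26:225–287, 2007.

[11] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.
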